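# The Complexity of Most Probable Explanations in EL Bayesian Networks with Domain Size in Binary

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the most probable explanation problem for relational Bayesian networks specified in EL, when the network is part of the input and the domain size $N$ is written in binary. For every fixed finite set of root probabilities, and for positive, negative or mixed evidence, the problem is in P, NP-complete or NEXP-complete. If there is one binary relation and every root probability is $2/3$, the three kinds of evidence give these three complexities, in that order. For mixed evidence and probability sets that meet $(1/2,1)$, we also determine the best exponent of $N$ achievable in the logarithm of a polynomial-time approximation ratio.

## 1 Introduction

How hard is it to explain a few observations about a very large population? A relational Bayesian network treats all unobserved individuals alike. One might therefore expect a most probable explanation (MPE) to consist of a few exceptional individuals and a few large uniform groups, particularly in a language that has neither negation nor a connective for disjunction. We determine when this expectation is justified for the language EL, which has only conjunction and existential restriction.

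Mauá, de Campos and Cozman [10] studied MPE as a function of the specification language and of the sign of the evidence. For EL they proved NP-completeness with a fixed network and an explicitly listed domain. They left the case of positive evidence open, and asked for the effect of domain size to be separated from that of network size.

With a listed domain, grounding puts the problem in NP, so their lower bound cannot be raised. We therefore give only the number $N$ of individuals, in binary, and let the network be part of the input. The complexity can then rise to NEXP-completeness, and we find exactly which root probabilities and which kinds of evidence make it do so. Since $\mathsf{NP}\ne\mathsf{NEXP}$, these lower bounds need no complexity assumption. In the hard cases, no format of "lifted" explanations yields certificates of polynomial size that can be checked in polynomial time. Along the way we answer the question about positive evidence.

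Binary domain sizes have been studied for marginal inference, which becomes PEXP-complete in description logics with negation [5; 6]. The closest lower bounds for EL come from non-probabilistic reasoning:

- Closed predicates simulate disjunction in EL [12], and costs simulate closed predicates [3].
- Size-bounded abduction is NP-complete in EL and NEXP-complete once the bottom concept is added [9].
- Satisfiability in minimal models is NEXP-hard for strongly acyclic EL, by a reduction that grows an exponential tree [7].

We borrow the simulation of disjunction and the tree from this literature. Those results concern ontologies whose axioms constrain every individual. A network has only acyclic definitions, which constrain nobody, and it gives the same probability to all groundings of a relation. Our main reduction works even when *all* root atoms have the same probability and all prefer to be true.

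Section 2 fixes the problem, Section 3 proves the classification, Section 4 treats approximation, and Section 5 lists what remains open.

## 2 MPE, parameterized by probabilities and evidence

An EL network has unary root relations, called *primitives*, and binary root relations, called *roles*. Each root relation has a rational probability in $[0,1]$. The other relations are unary and are defined acyclically, by a conjunction $C\wedge D$ or by a formula $\exists y\; r(x,y)\wedge C(y)$, abbreviated $\exists r.C$. All unary relations are called *concepts*. We write nested formulas freely, as each subformula can be given its own definition. If $r(x,y)$ holds, then $y$ is a *successor* of $x$.

A *world* over the domain $\{1,\dots,N\}$ assigns truth values to the ground root atoms, which are independent. It thereby determines all other atoms. *Evidence* is a list of observed values of ground atoms. It is *positive* if all these values are true, *negative* if all are false, and *mixed* if there is no restriction. Individuals that occur in the evidence are *named*.

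An *explanation* is a world of positive probability that satisfies the evidence. The *MPE value* is the largest probability of an explanation, or zero if there is none. We write $n$ for the size of the network and the evidence, so $n$ bounds the numbers of relations, observations and named individuals.

Fix a nonempty finite set $\Pi$ of rationals in $[0,1]$. Probabilities of worlds can have exponentially many digits. We write them as *power products*, that is, products of powers of the nonzero numbers $\alpha$ and $1-\alpha$ with $\alpha\in\Pi$, with integer exponents in binary. Power products over a fixed number of bases can be compared in polynomial time [8, Proposition 3.7], by the Baker–Wüstholz theorem [2]. Our problem is the following.

> **Input:** An EL network with root probabilities in $\Pi$, a domain size $N$ in binary, evidence, and a power product $\gamma$.
> **Question:** Is the MPE value at least $\gamma$?

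We denote it by $\mathsf{MPE}^+(\Pi)$, $\mathsf{MPE}^-(\Pi)$ or $\mathsf{MPE}^\pm(\Pi)$ for positive, negative or mixed evidence. All three are in NEXP, by guessing a world. All reductions between decision problems are polynomial-time many-one.

A probability $\alpha$ is *low* if $0<\alpha<1/2$, *fair* if $\alpha=1/2$, *high* if $1/2<\alpha<1$, and *sure* if $\alpha=1$. The same words apply to root relations and their atoms. A low or high atom has *weight* $|\log_2(\alpha/(1-\alpha))|$. The *cost* of an explanation is the total weight of its true low atoms and false high atoms. Its probability is
$$P_0\,2^{-\text{cost}},$$
where $P_0$ is the MPE value without evidence. In reductions we state thresholds as bounds on the number of such atoms, which translate directly into power products.

For example, let $r$ and $A$ have probability $2/3$, and observe that $\exists r.A$ is false at $a$. Every individual $y$ must give up $r(a,y)$ or $A(y)$, so this one observation costs $N$.

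Call a world *sparse* if it is given by a default value for each root relation and a polynomially long list of exceptions. Individuals that occur neither in this list nor in the evidence can be collapsed to one without changing the truth of any concept. Hence a sparse world can be checked against the evidence and the threshold in polynomial time.

Our NEXP lower bounds start from the following problem. It is NEXP-hard for a certain fixed tile set $\mathcal T$ and fixed relations $H,V\subseteq\mathcal T^2$ [4, Theorem 6.1.2; 13, Corollary 3.3].

> **Input:** A word of $m-1$ tiles, where $m\ge2$.
> **Question:** Can the $2^m\times2^m$ torus be tiled so that horizontal neighbors are in $H$, vertical neighbors are in $V$, and the first row begins with the word?

By adding tiles that match nothing, we assume that $|\mathcal T|$ is a power of two. A pair consisting of a cell and a tile is *illegal* if it contradicts the word. Coordinates are taken modulo $2^m$.

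## 3 Complexity Results

### 3.1 Overview

Theorems 1–6 give the following table, in which NP and NEXP stand for completeness.

| Values in $\Pi$ | Positive | Negative | Mixed |
|---|---|---|---|
| none other than 0 and 1 | P | P | P |
| fair, no low, no high | P | P | NP |
| low, no fair, no high | NP | P | NP |
| low and fair, no high | NP | P | NEXP |
| high, and $1\notin\Pi$ | NP if some value is low, otherwise P | NP | NEXP |
| high, and $1\in\Pi$ | NP if some value is low, otherwise P | NEXP | NEXP |

If the number of roles is at most a fixed $k\ge1$, exactly one entry changes: negative evidence in the last row becomes NP-complete.

The upper bounds have different causes. Positive evidence can be explained within the named individuals (Theorem 1). Negative evidence can affect everybody, but a concavity argument merges the unnamed individuals into few groups (Theorem 2). That argument fails when sure relations and unboundedly many roles are both available (Theorem 3).

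With mixed evidence, positive observations demand witnesses and negative observations keep them apart. There is still a small canonical explanation, which settles the easy cases (Theorem 4). Hardness arises when the probabilities make that explanation more expensive than an exponentially large one. With low and fair values this follows the closed-predicate technique (Theorem 5). The main difficulty is to achieve it with a single high value, when no relation is free and none prefers to be false (Theorem 6).

### 3.2 Positive evidence

**Theorem 1.** *$\mathsf{MPE}^+(\Pi)$ is in P if $\Pi$ has no low value. Otherwise it is NP-complete, and hardness holds for a fixed network with one role and a listed domain.*

*Proof.* Concepts are monotone in the root atoms. Without low values, the world in which every atom of nonzero probability is true has cost zero. It is an explanation if any world is, and it is sparse.

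In general, take an explanation $I$ and a named individual $a$ (empty evidence is trivial). Let $f$ fix the named individuals and send all others to $a$. Define a world $J$ whose true atoms are the atoms of probability at least $1/2$ and the $f$-images of the true low atoms of $I$. Then $f$ is a homomorphism from $I$ to $J$. Homomorphisms preserve concepts, so $J$ is an explanation. It is sparse and costs no more than $I$, which proves membership in NP.

For hardness we reduce from VERTEX COVER. Use the network $t\Leftrightarrow\exists r.s$, where $r$ and $s$ have the same low probability. The domain consists of the vertices and edges of the graph. For each edge $e=\{u,v\}$, observe that $r(e,u)$, $r(e,v)$ and $t(e)$ are true.

Making $s$ true on a vertex cover gives an explanation with one unobserved true root atom per cover vertex. Conversely, in an explanation each edge $e$ has a successor $y$ with $s(y)$. If $y$ is an endpoint of $e$, select $y$ and charge it to $s(y)$. Otherwise select either endpoint and charge it to $r(e,y)$. This gives a cover no larger than the number of unobserved true root atoms. Thus the least number of such atoms is the size of a minimum cover. $\square$

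In particular, the problem $\mathsf{DMPE}^+_d(\mathsf{EL})$ left open in [10] is NP-complete.

### 3.3 Negative evidence

**Theorem 2.** *$\mathsf{MPE}^-(\Pi)$ is in P if $\Pi$ has no high value. If $\Pi$ has a high value, it is NP-complete provided that $1\notin\Pi$ or that the number of roles is bounded by a constant.*

*Proof.* Without high values, it suffices to test the world in which only the sure atoms are true.

With a high value, the reduction of [10, Theorem 1] gives NP-hardness. Take $N=1$ and a high primitive $A_v$ for each vertex of a graph, and observe that $A_u\wedge A_v$ is false for each edge. The false primitives then form a vertex cover.

For membership, assume $N\ge2n$, since otherwise we can ground the network.

*Labels.* A *label* is a set $F$ of concepts such that $C\wedge D\in F$ implies $C\in F$ or $D\in F$. Put $b_r(F,F')=1$ if some $\exists r.C\in F$ has $C\notin F'$, and $b_r(F,F')=0$ otherwise. A *labeling* gives each individual $x$ a label $F(x)$ that contains the concepts observed false at $x$. It defines a world whose false root atoms are:

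- the atoms of probability at most $1/2$, and the atoms observed false;
- the atoms $A(x)$ with $A\in F(x)$;
- the atoms $r(x,y)$ with $b_r(F(x),F(y))=1$.

By induction on concepts, every member of $F(x)$ is false at $x$, so this world satisfies the evidence. Conversely, given an explanation, label each individual by its false concepts. The world of this labeling keeps every true atom of probability above $1/2$, so it is at least as probable. We may therefore optimize over labelings.

The probability of a labeling can be computed from the labels of the named individuals and the multiplicities of the other labels. It remains to show that, if an explanation exists, some optimal labeling uses polynomially many labels. Choose an optimal labeling with the fewest distinct labels on unnamed individuals.

*Merging.* We adapt the weight-shifting argument of Motzkin and Straus [11]. For each label $F$ and each role $r$ of probability above $1/2$, choose a concept $\exists r.C\in F$ with $C\notin F$, if there is one. The set of chosen concepts is the *signature* of $F$. If $F$ and $F'$ have the same signature, then for each such role
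$$b_r(F,F)+b_r(F',F')-b_r(F,F')-b_r(F',F)\le0. \tag{1}$$
Indeed, all four values of $b_r$ equal one if a concept was chosen for $r$, and the first two vanish otherwise.

Suppose that distinct labels $F,F'$ with the same signature occur on $q,q'>0$ unnamed individuals. Change these multiplicities to $q+z$ and $q'-z$, where $-q\le z\le q'$. For each high or sure relation, the number of false atoms is a concave polynomial in $z$. For a primitive it is linear, and for a role the coefficient of $z^2$ is the left side of (1).

For a sure relation, this polynomial is nonnegative at both endpoints and zero at the interior point $z=0$. By concavity it is zero at both endpoints. Hence both endpoints give explanations. The cost is also concave, so one endpoint is optimal, and it uses fewer labels. This is a contradiction.

Distinct labels on unnamed individuals therefore have distinct signatures. With $k$ roles there are at most $(n+1)^k$ signatures, which settles the case of boundedly many roles.

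*No sure relations.* Let $1\notin\Pi$, and let $w_{\min}$ and $w_{\max}$ be the extreme weights of the high values in $\Pi$. Give named individuals the label of all concepts and the others the empty label. This costs at most $n^2Nw_{\max}$, which bounds the optimum.

In our optimal labeling, let the *load* of an individual be the total weight of the false high atoms that mention it. The loads sum to at most twice the cost, and at least $N/2$ individuals are unnamed. So some unnamed $y$ has load at most $4n^2w_{\max}$.

Giving another unnamed $x$ the label of $y$ changes only atoms that mention $x$. Afterwards the load of $x$ is at most the old load of $y$ plus $2nw_{\max}$, the last term accounting for atoms between $x$ and $y$. By optimality, every unnamed individual has load at most $6n^2w_{\max}$.

If $q$ unnamed individuals have the same concept $\exists r.C$ in their signatures, then all $r$-atoms among them are false, and each has load at least $qw_{\min}$. Hence $q=O(n^2)$. So $O(n^3)$ unnamed individuals have a nonempty signature, and all the others share one label. $\square$

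**Theorem 3.** *If $\Pi$ contains $1$ and a high value, then $\mathsf{MPE}^-(\Pi)$ is NEXP-complete, even if all observations concern one individual.*

*Proof.* Take a tiling instance with $M=4^m$ cells. A *code* is a string of $\ell=2m+\log_2|\mathcal T|$ bits describing a cell $(i,j)$ and a tile. Put $\chi(c,c')=1$ in the following cases, and $\chi(c,c')=0$ otherwise:

- $c$ is illegal;
- $c$ and $c'$ have the same cell;
- the cell of $c'$ is the right or upper neighbor of the cell of $c$, and the tiles violate $H$ or $V$, respectively.

Let $N=qM$ for an integer $q\ge1$. Let $\kappa$ be the minimum of $\sum_{x,y}\chi(c_x,c_y)$ over all assignments of codes to the $N$ individuals. We claim that
$$\kappa\le q^2M\ \text{ if a tiling exists},\qquad \kappa\ge q^2M+\frac{q^2}{4|\mathcal T|^2}\ \text{ otherwise}. \tag{2}$$

For the first part, put $q$ individuals on each cell, all with the tile of that cell. For the second, let $N_z$ individuals have cell $z$. Pairs on a common cell contribute
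$$\sum_zN_z^2=q^2M+\sum_z(N_z-q)^2,$$
which suffices if some $N_z\le q/2$. Otherwise choose the most frequent code on each cell. Each chosen code is carried by more than $q/(2|\mathcal T|)$ individuals. These codes do not form a solution, so two of them, on distinct cells, have $\chi=1$. This proves (2).

*A decision tree for $\chi$.* We compute $\chi$ by a decision tree of polynomial size in which each test reads at most two bits of $(c,c')$.

Illegality is membership in a polynomially long list of strings, which a trie decides. To decide whether $i'=i$, $i'=i+1$ or neither, ask whether corresponding bits differ, starting from the lowest. Stop as soon as the answers cease to be a run of "yes" followed by a run of "no". On each of the $m+1$ surviving branches, it remains to compare some low bits of $i$ with a fixed string, stopping at the first mismatch. This tree has $O(m^2)$ leaves.

Now run in sequence the trie, the trees for both coordinates, and a constant-size tree that reads the tiles. Let $R$ be the number of leaves with output zero, and put $W=2R+1$.

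*The network.* Take a sure role $u$, a sure primitive $\top$ and an individual $a$. To *ban* a concept $C$ is to observe that $\exists u.C$ is false at $a$, which says that $C$ is empty. All other roles have the same high probability.

For each bit position $h$ and value $b$, take roles $s_{h,b,1},\dots,s_{h,b,W}$. An individual *shows* $(h,b)$ if it satisfies $\exists s_{h,b,\nu}.\top$ for some $\nu$. A pattern with at most two occurrences of "shows" can be banned by banning its at most $W^2$ instances. We ban showing both $(h,0)$ and $(h,1)$.

For each leaf $\rho$ with output zero, take a role $r_\rho$. Consider a test on the path to $\rho$, and an assignment to its bits that gives the answer leading away from $\rho$. Ban $\varphi\wedge\exists r_\rho.\psi$, where $\varphi$ says that the values assigned in $c$ are shown, and $\psi$ says the same for $c'$. An empty conjunction is read as $\top$. If $x$ and $y$ show complete codes, these bans permit $r_\rho(x,y)$ exactly when $(c_x,c_y)$ reaches $\rho$.

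*The optimum.* Each individual $x$ is the first argument of at least $\ell WN$ false $s$-atoms. If it shows neither value of some bit, the number is at least $(\ell+1)WN$. In that case give $x$ any code, using exactly $\ell WN$ false $s$-atoms, and falsify every $r_\rho$-atom that mentions $x$. All bans are still respected, and the number of false root atoms drops by at least $WN-2RN>0$.

So in an optimal explanation everybody shows a complete code. For a pair $(x,y)$, the bans then exclude exactly $R-1+\chi(c_x,c_y)$ of the atoms $r_\rho(x,y)$. The least number of false root atoms is therefore
$$(\ell W+R-1)N^2+\kappa .$$
By (2), it is at most $(\ell W+R-1)N^2+q^2M$ if and only if a tiling exists. Taking $q=1$ completes the reduction. $\square$

### 3.4 Mixed evidence

We first adapt the usual canonical model of EL [1] to a fixed domain with sure relations.

**Lemma 1.** *If $N\ge2n$, one can construct in polynomial time a sparse world $J$ that is an explanation whenever an explanation exists. Apart from sure atoms, $J$ has $O(n^2)$ true root atoms. They all lie within a core of at most $2n$ individuals that includes the named ones.*

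*Proof.* Reserve an unnamed individual $x_C$ for each concept $C$. Let $S(x_C)=\{C\}$, and for named $a$ let $S(a)$ be the set of concepts observed true at $a$. Close these sets under taking conjuncts. The core is the least set that contains the named individuals and contains $x_C$ whenever some $\exists r.C$ belongs to $S(z)$ for a core member $z$.

The true root atoms of $J$ are the sure atoms, the role atoms observed true, and the following atoms for each core member $z$: $A(z)$ for every primitive $A\in S(z)$, and $r(z,x_C)$ for every $\exists r.C\in S(z)$. By induction on concepts, each core member $z$ satisfies $S(z)$. So the positive observations hold.

Let $I$ be an explanation. Write $z\preceq y$ in three cases: $z$ is named and $y=z$; $z=x_C$ is in the core and $y$ satisfies $C$ in $I$; or $z$ is outside the core. If $z$ is in the core and $z\preceq y$, then $y$ satisfies $S(z)$ in $I$. Following the construction of the core, we see that every $z$ has some $y$ with $z\preceq y$.

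Suppose $z\preceq y$. Every primitive true at $z$ in $J$ is true at $y$ in $I$. Moreover, every true atom $r(z,z')$ of $J$ is matched by a true atom $r(y,y')$ of $I$ with $z'\preceq y'$:

- for a sure role, take any $y'$ with $z'\preceq y'$;
- for an observed atom, take the same atom;
- for $r(z,x_C)$ with $\exists r.C\in S(z)$, take a witness of $\exists r.C$ at $y$.

By induction, every concept true at $z$ in $J$ is true at $y$ in $I$. Hence $J$ satisfies the negative observations on concepts. The matching also shows that it satisfies those on roles, and that none of its true atoms has probability zero. $\square$

**Theorem 4.** *$\mathsf{MPE}^\pm(\Pi)$ is in P if $\Pi\subseteq\{0,1\}$. It is NP-complete, already with one role, if $\Pi\setminus\{0,1\}$ is either $\{1/2\}$ or a nonempty set of low values.*

*Proof.* In the first case only one world has positive probability, and it is sparse.

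In the other cases, ground the network if $N<2n$, and otherwise use Lemma 1. Suppose an explanation exists. In the fair case all explanations have cost zero, so $J$ is optimal. In the low case $J$ has cost $O(n^2)$, so an optimal explanation has $O(n^2)$ true low atoms and is sparse.

Hardness in the low case follows from Theorem 1. In the fair case, take a graph, put $N=3$, and use a fair role $r$ and a fair primitive $A_v$ for each vertex. At one individual, observe every $\exists r.A_v$ true, and observe $\exists r.(A_u\wedge A_v)$ false for every edge. An explanation exists exactly when the graph is 3-colorable, the color of $v$ being a witness of $\exists r.A_v$. $\square$

The two remaining reductions share a gadget with a single role $r$. It uses $G=2^g$ copies of the torus. Here $g=0$ would suffice, but Section 4 needs larger values.

**Codes.** A code now describes a copy, a cell $(i,j)$ and a tile. It has $\ell$ bits, of which the first $d=g+2m$ give the copy and the cell. A pair of codes $(c,c')$ is *good* if the copies agree, $i'\in\{i,i+1\}$, $j'\in\{j,j+1\}$, and the tiles match whenever the second cell is the right or upper neighbor of the first.

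The other pairs are *bad*. A pair is bad exactly when one of the following holds:

- a copy bit differs;
- in some coordinate, the lowest bits agree and another bit differs;
- in some coordinate, the lowest bits differ and the second number is not the first plus one;
- the lowest bits differ in exactly one coordinate, and the tiles mismatch in that direction.

We have $i'\ne i+1$ exactly when some bit is unchanged although all lower bits of $i$ are one, or is changed although some lower bit of $i$ is zero. So the bad pairs are described by a DNF of polynomial size.

**Relations.** The primitives are $L_1,\dots,L_d$, $B_1,\dots,B_\ell$, $Z_0$ and $Z_1$. We name an individual $a$ and $2\ell$ *value nodes* $v_{h,b}$, for $1\le h\le\ell$ and $b\in\{0,1\}$. At $v_{h,b}$ we observe that $B_h$ and $Z_b$ are true, and that $Z_{1-b}$ and all $L_s$ are false.

Let $h_1,h_2$ be the positions of the lowest bits of the two coordinates, and define
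$$\begin{aligned}
A_{h,b}&\Leftrightarrow\exists r.(B_h\wedge Z_b),\qquad\qquad \mathit{Code}\Leftrightarrow\textstyle\bigwedge_h\exists r.B_h,\\
T_d&\Leftrightarrow \mathit{Code}\wedge\textstyle\bigwedge_{b,b'}\exists r.(L_d\wedge \mathit{Code}\wedge A_{h_1,b}\wedge A_{h_2,b'}),\\
T_s&\Leftrightarrow \mathit{Code}\wedge\textstyle\bigwedge_b\exists r.(L_{s+1}\wedge A_{s+1,b}\wedge T_{s+1})\qquad(0\le s<d).
\end{aligned}$$
We read $A_{h,b}$ as "bit $h$ has value $b$". We observe that $T_0$ is true at $a$.

**Levels.** Put $L_{d+1}=L_d$. Level $0$ is $\{a\}$. For $1\le s\le d+1$, level $s$ consists of the individuals that satisfy $L_s$ and are successors of a member of level $s-1$. To *forbid $C$ on level $s$* is to observe that
$$\exists r.(L_1\wedge\exists r.(L_2\wedge\cdots\exists r.(L_s\wedge C)\cdots))$$
is false at $a$. For $s=0$ we observe that $C$ itself is false at $a$. We forbid:

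- (F1) $A_{h,0}\wedge A_{h,1}$, on every level;
- (F2) $L_{s'}$ on level $s$, for $0\le s\le d$, $1\le s'\le d$ and $s'\ne s$;
- (F3) $A_{h,b}\wedge\exists r.(L_{s+1}\wedge A_{h,1-b})$ on level $s$, for $h\le s<d$;
- (F4) on level $d$, the conjunction that describes each illegal cell–tile pair;
- (F5) on level $d$, the concept $\varphi\wedge\exists r.(L_d\wedge\psi)$ for each term $\varphi(c)\wedge\psi(c')$ of the DNF, with literals replaced by the concepts $A_{h,b}$.

The gadget has size polynomial in $g+m$. Call a world *decisive* if, whenever a member of a level has a successor satisfying some $B_h$, that successor is a value node. Put
$$Q=2^{d+1}-1,\qquad \Theta=\ell Q+\sum_{s=0}^{d-1}2^s(2^{s+1}-2)+2^d(2^d-4).$$

**Lemma 2.**

*(a) A decisive world that satisfies these observations contains $Q$ distinct individuals, called tree nodes, of which $2^s$ are on level $s$ for $0\le s\le d$. None of them is a value node. At least $\Theta$ false $r$-atoms have a tree node as first argument.*

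*(b) If moreover no tiling exists, then there are at least $\Theta+G(G-1)$ such false atoms, and at least $G$ individuals that are not tree nodes satisfy $L_d$.*

*(c) Suppose a tiling exists and at least $Q-1$ individuals are unnamed. Then the observations are satisfied by a world with $Q$ tree nodes in which the bound $\Theta$ is attained, each $L_s$ with $s\le d$ holds at just $2^s$ individuals, all unnamed, each $B_h$ is true only where observed true, and each $Z_b$ is false only where observed false. The $r$-atoms whose first argument is not a tree node may be set arbitrarily.*

*Proof.* (a) Every value node satisfies $Z_0$ or $Z_1$. By decisiveness and (F1), a member of a level that satisfies $\mathit{Code}$ therefore satisfies exactly one of $A_{h,0}$ and $A_{h,1}$ for each $h$. So it has a unique code.

For each binary string $\sigma$ of length $s\le d$, we choose an individual $x_\sigma$ on level $s$ that satisfies $T_s$ and whose code begins with $\sigma$. For the empty string take $a$. Given $x_\sigma$ with $s<d$, let $x_{\sigma b}$ be the witness that $T_s$ provides for $b$. By (F3), its code begins with $\sigma b$.

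Nodes chosen on the same level have different codes, and nodes chosen on different levels are distinct by (F2). None is a value node, since each is $a$ or satisfies some $L_s$. Call the nodes chosen on level $d$ *leaves*. The following $\Theta$ atoms are false:

- $r(x_\sigma,v_{h,1-b})$, whenever bit $h$ of the code of $x_\sigma$ is $b$;
- $r(x_\sigma,x_\tau)$, whenever $|\tau|=|\sigma|+1$ and $\tau$ does not extend $\sigma$, by (F3);
- the atoms from a leaf with cell $(i,j)$ to all leaves except the four in the same copy with cells in $\{i,i+1\}\times\{j,j+1\}$, by (F5).

(b) Fix a copy, and consider the witnesses that $T_d$ provides for its leaves. Suppose all of them are tree nodes. By (F2) they are leaves, and by (F5) each forms a good pair with the leaf that it serves.

For a given leaf, the witness whose lowest bit differs only in the first coordinate is then the unique leaf of the right neighboring cell, and their tiles match. The same holds for the upper neighbor. Together with (F4), this makes the leaves of the copy a solution of the tiling instance, a contradiction.

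So for each copy some witness $y$ is not a tree node. It is on level $d+1$ and satisfies $\mathit{Code}$, so it has a unique code, which belongs to that copy by (F5). These $G$ witnesses are therefore distinct. For every leaf $x$ of another copy, (F5) makes $r(x,y)$ false. These atoms were not counted in (a), because $y$ is neither a tree node nor a value node. There are at least $G(G-1)$ of them.

(c) Use $a$ and $Q-1$ unnamed individuals as the nodes $x_\sigma$, and let $L_s$ hold exactly at those with $|\sigma|=s$. Give each $x_\sigma$ a code that extends $\sigma$, using the tiling for the leaves. Set $B_h$ and $Z_b$ as in the statement. Among the $r$-atoms leaving tree nodes, falsify exactly those listed in (a).

Then $A_{h,b}$ reads the intended bit at each tree node, and the levels contain only tree nodes. The successors of an inner node on the next level are its two children. The successors of a leaf that satisfy $L_d$ are four leaves, which form good pairs with it and realize all four combinations of lowest bits. Hence $T_0$ holds at $a$, and (F1)–(F5) are respected. No other $r$-atom is consulted. $\square$

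It remains to make cheap explanations decisive, and to exclude the extra individuals of Lemma 2(b). The next proof excludes them by bounding the domain, as in [13].

**Theorem 5.** *If $\Pi$ contains $1/2$ and a low value, then $\mathsf{MPE}^\pm(\Pi)$ is NEXP-complete, already with one role.*

*Proof.* Take $g=0$ and $N=Q+2\ell$. Give all $B_h$ the same low probability, and make every other root relation fair. Ask for an explanation with at most $2\ell$ true low atoms.

If a tiling exists, Lemma 2(c) gives one. Conversely, in such an explanation the $B_h$ hold only where observed, so the world is decisive. Tree nodes and value nodes fill the domain, and value nodes do not satisfy $L_d$. By Lemma 2(b), a tiling exists. $\square$

**Theorem 6.** *If $\Pi$ contains a high value $p$, then $\mathsf{MPE}^\pm(\Pi)$ is NEXP-complete, already with one role and with every root probability equal to $p$.*

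*Proof.* All root atoms have the same weight, so we count the false ones. We add two devices to the gadget.

*Making true atoms expensive.* Call the $\mu=d+\ell$ primitives $L_1,\dots,L_d,B_1,\dots,B_\ell$ *markers*. For each marker $X$, name two new individuals $o_{X,1}$ and $o_{X,2}$, its *observers*. At both, observe that $\exists r.X$ and all markers are false.

For any $y$, either $X(y)$ is false or both $r(o_{X,1},y)$ and $r(o_{X,2},y)$ are false. Among marker atoms and $r$-atoms leaving observers, the number of false atoms is therefore at least
$$\mu N+(\text{number of true marker atoms}). \tag{3}$$

*Making indecision cost $N$.* Add primitives $E_0,\dots,E_{2\ell}$. Observe that every $\exists r.E_j$ is false at every value node, and forbid every $\exists r.(B_h\wedge\exists r.E_j)$ on every level.

A *sink* is an individual that satisfies some $B_h$ and no $\exists r.E_j$. Value nodes are sinks, and observers are not. If the value nodes are the only sinks, then the world is decisive.

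For any $y$, either all $E_j(y)$ are false, or $r(v,y)$ is false for every sink $v$. Among $E$-atoms and $r$-atoms leaving sinks, the number of false atoms is therefore at least
$$N\cdot\min\{2\ell+1,\ \text{number of sinks}\}. \tag{4}$$
No atom is counted in both (3) and (4).

*The threshold.* Put
$$\Delta=(Q-1+2\ell)+2\ell+\Theta,\qquad N=\Delta+G^2,\qquad K=(\mu+2\ell)N+\Delta .$$
These numbers have polynomially many bits. Since $\Theta\ge\ell Q$ and $\mu\le2\ell$, we have $N\ge Q+2\ell+2\mu$, so there is room for the tree and all named individuals.

Suppose a tiling exists. Take the world of Lemma 2(c), and make every $E_j$ true everywhere. Give the value nodes no successors. Let the successors of the observers of $X$ be exactly the individuals where $X$ is false. Make all remaining undetermined $r$-atoms true. All observations hold.

In this world (3) is attained with $Q-1+2\ell$ true marker atoms, and (4) is attained with $2\ell$ sinks. The only other false root atoms are $2\ell$ $Z$-atoms and the $\Theta$ atoms leaving tree nodes. The total is exactly $K$.

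Suppose no tiling exists, and take any explanation. If it has more than $2\ell$ sinks, then (3) and (4) give at least
$$(\mu+2\ell+1)N=K+G^2$$
false root atoms. Otherwise it is decisive. By Lemma 2(a) and (b), it has at least $Q-1+2\ell+G$ true marker atoms, and at least $\Theta+G(G-1)$ false atoms leave tree nodes. Tree nodes are neither sinks nor observers, so the latter atoms are not counted in (3) or (4). Adding the $2\ell$ $Z$-atoms observed false, we again obtain at least $K+G^2$ false root atoms.

Thus an explanation with at most $K$ false root atoms exists if and only if a tiling exists. Taking $g=0$ completes the reduction. $\square$

## 4 Going approximate

One might hope that the lower bounds only reflect the difficulty of separating nearly equal probabilities. They are in fact robust under very large errors. Say that a power product, or zero, *approximates* the MPE value $P$ *within* $\rho$ if it lies between $P$ and $\rho P$.

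**Theorem 7.** *Let $\Pi$ contain a high value. Put $e=2$ if $1\in\Pi$, and $e=1$ otherwise. Consider instances with mixed evidence, any number of roles, and $N\ge2n$.*

*(a) The MPE value can be approximated within $2^{O(n^2N^e)}$ in polynomial time.*

*(b) For every $0<\varepsilon<1$, approximating it within $2^{N^{e-\varepsilon}}$ is NEXP-hard. In particular, no polynomial-time algorithm does so.*

*Proof.* (a) Output $P_0$ if the world $J$ of Lemma 1 is an explanation, and zero otherwise. It suffices to bound the optimal cost when an explanation exists. Every explanation has cost $O(nN^2)$, which settles $e=2$.

If $1\notin\Pi$, no true role atom of $J$ leaves the core. We may then give every root atom whose first argument is outside the core its likelier value, without affecting the evidence. Only $O(n^2N)$ root atoms remain to contribute to the cost.

(b) Let $w$ be the weight of the high value used in the reductions. It suffices to make the gap in cost between positive and negative instances exceed $N^{e-\varepsilon}$. An approximation is then at least the threshold exactly on the positive instances.

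For $e=2$, use the proof of Theorem 3 with $N=M^c$. By (2) the gap is at least $wN^2/(4|\mathcal T|^2M^2)$. This exceeds $N^{2-\varepsilon}$ when the constant $c$ is large enough.

For $e=1$, use the proof of Theorem 6 with $g=cm$. The gap is at least $wG^2=w\,4^{cm}$, while $N=O(\ell\,16^mG^2)$ and $\ell=(c+2)m+O(1)$. So the gap exceeds $N^{1-\varepsilon}$ when $c$ is large enough.

In both cases $n$ and $\log N$ are polynomial in $m$, and $N\ge2n$ for large $c$. $\square$

So the exponent of $N$ achieved by checking consistency and then ignoring the evidence cannot be improved.

## 5 Conclusion

With the network in the input and the domain size in binary, the complexity of MPE in EL is determined by the sign of the evidence and by the position of the root probabilities relative to $0$, $1/2$ and $1$. Evidence of one sign keeps the problem in NP, unless it is negative and is combined with high values, sure relations and unboundedly many roles. Evidence of both signs reaches NEXP-completeness with one role and one high probability.

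Our upper bounds assume a fixed finite set of probabilities. For unrestricted probabilities, even the comparison of two power products is known to be polynomial only under number-theoretic conjectures [8]. Our NEXP reductions use polynomially many observations, and we do not know whether a constant number suffices.

## References

[1] F. Baader, S. Brandt, and C. Lutz. Pushing the EL envelope. In *Proceedings of the 19th International Joint Conference on Artificial Intelligence*, 2005.

[2] A. Baker and G. Wüstholz. Logarithmic forms and group varieties. *Journal für die reine und angewandte Mathematik*, 442:19–62, 1993.

[3] M. Bienvenu, C. Bourgaux, and R. Jean. Cost-based semantics for querying inconsistent weighted knowledge bases. arXiv:2407.20754, 2024.

[4] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[5] F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262, 2018. arXiv:1612.01120.

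[6] F. G. Cozman and R. B. Polastro. Complexity analysis and variational inference for interpretation-based probabilistic description logic. In *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2652.

[7] F. Di Stefano, Q. Manière, M. Ortiz, and M. Šimkus. Minimal model reasoning in description logics: Don't try this at home! arXiv:2508.05350, 2025.

[8] K. Etessami, A. Stewart, and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Transactions on Computation Theory*, 6(2), 2014. Numbering as in arXiv:1304.5429.

[9] P. Koopmann. Signature-based abduction with fresh individuals and complex concepts for description logics. arXiv:2105.00274, 2021.

[10] D. D. Mauá, C. P. de Campos, and F. G. Cozman. The complexity of MAP inference in Bayesian networks specified through logical languages. In *Proceedings of the 24th International Joint Conference on Artificial Intelligence*, 2015.

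[11] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[12] N. Ngo, M. Ortiz, and M. Šimkus. Closed predicates in description logics: Results on combined complexity. In *Proceedings of the 15th International Conference on Principles of Knowledge Representation and Reasoning*, 2016.

[13] S. Tobies. The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *Journal of Artificial Intelligence Research*, 12:199–217, 2000.
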